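# A Short Proof of the Karp–Arrhenius Spectrum for Entropic Assignment, with Bounds Uniform in the Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Why do the minimum cycle means of a cost matrix fix the exponential size of every spectral gap of the Sinkhorn iteration? Eriksson proved that they do for $n\times n$ problems with uniform marginals and a unique optimal permutation. His proof first identifies the limit of the dual potentials as $\varepsilon\to0^+$. We give a shorter proof that works at one fixed $\varepsilon$. The marginals are uniform throughout, but the optimal permutation need not be unique.

1. **Entrywise Comparison (Theorem 3.1):** Suppose that a matrix has entries in $(0,1]$, unit diagonal, and equal largest entries in the two directions across each cut. Scaling it to be doubly stochastic changes each entry by a factor of at most $n^{3n}$.
2. **The Spectrum at Every $\varepsilon$ (Theorem 4.1):** The gaps $\gamma_r(\varepsilon)$ and the hierarchical Karp exponents $\nu_r$ satisfy
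$$\kappa_n^{-1}e^{-\nu_r/\varepsilon}\le\gamma_r(\varepsilon)\le\kappa_n e^{-\nu_r/\varepsilon}\qquad(2\le r\le n,\ \varepsilon>0),$$
where $\kappa_n$ depends only on $n$. This contains Eriksson's spectral theorem.
3. **Dual Selection as a Consequence (Theorem 5.1):** The same comparison shows that the cut-balanced potential is unique up to a constant, and that the normalized Sinkhorn potential lies within $3n\varepsilon\ln n$ of it.

## 1 Introduction

Let $n\ge2$, $C\in\mathbb R^{n\times n}$ and $\varepsilon>0$. The entropic plan $P_\varepsilon$ minimizes $\langle C,P\rangle+\varepsilon\sum_{i,j}P_{ij}(\ln P_{ij}-1)$ over nonnegative matrices whose row and column sums are all $1/n$. It has the standard form [11]
$$(P_\varepsilon)_{ij}=\exp\big((f_{\varepsilon,i}+g_{\varepsilon,j}-C_{ij})/\varepsilon\big).\tag{1}$$
The matrix $Q:=nP_\varepsilon$ is doubly stochastic, and the Sinkhorn Jacobian is $J_\varepsilon:=QQ^T$. We study the eigenvalues $0=\gamma_1(\varepsilon)\le\dots\le\gamma_n(\varepsilon)$ of $I-J_\varepsilon$. The local convergence rate of the iteration is $\rho_{\rm loc}(\varepsilon)=1-\gamma_2(\varepsilon)$ [10].

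Four lines of earlier work bear on these eigenvalues.

- *The Karp–Arrhenius spectrum [4]:* Eriksson's Theorem 4.1 says that $-\varepsilon\ln\gamma_r(\varepsilon)\to\nu_r$ when the optimal permutation is unique. The $\nu_r$ are obtained by repeatedly contracting cycles of minimum mean. This is the theorem we reprove, and his is the only earlier proof we know.
- *Max-balancing [13]:* Up to sign, the cut-balanced potential, its uniqueness and its construction by contraction are due to H. Schneider and M. H. Schneider. The matrix $A$ of Section 4 is a max-balanced Hungarian scaling in the sense of Hook, Pestana, Tisseur and Hogg [6].
- *Bounds on scaling factors [8, 2]:* The classical bounds depend on ratios of nonzero entries, which here can be exponentially large in $1/\varepsilon$. Sorting the factors and examining consecutive gaps is a known device, used for example by Dadush and Ramachandran [2]. Convergence and quantitative stability of entropic duals were studied in [1, 12].
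- *Spectral comparison [3, 5]:* Comparing Dirichlet forms is a standard method for reversible chains [3]. Kun He [5] uses it to carry a spectral gap through a scaling of bounded distortion. Eigenvalue exponents for chains with prescribed exponentially small transitions go back to Wentzell [14].

Does the spectral theorem require an analysis of the limiting plan and potentials? We show that it does not. Across any cut, a doubly stochastic matrix carries equal flow in the two directions. For a cut-balanced kernel, our bounds on these two flows contain the same exponentially small factor, so that factor cancels. The resulting inequality involves neither $C$ nor $\varepsilon$.

We keep from [4] the contraction, which defines the $\nu_r$, and the use of flow conservation and of the Laplacian form of $I-J_\varepsilon$. The remaining steps change as follows.

| Steps in [4] | Replacement here |
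|---|---|
| Primal convergence from [1], boundedness of the duals, subsequential limits, the Laplace principle, uniqueness of the balanced potential | One inequality, (4) |
| Two families of test subspaces, spanning trees in each cluster, Fiedler's bound for trees, $o(1)$ errors in the exponents | One entrywise sandwich, (8) |

Inequality (4) may be viewed as a finite-$\varepsilon$ counterpart of the level-set uniqueness argument in [4].

Section 2 records what the contraction produces, Section 3 proves the comparison, and Section 4 deduces the spectrum. These three sections are the whole proof. Section 5 recovers dual selection [4, Theorem 3.1], and Section 6 checks two examples. We do not treat the results of [4] on general marginals or closed-form prefactors, which are its Theorems 2.1 and 5.1.

## 2 Hierarchical Karp Contraction and Cut Balance

Fix an optimal permutation $\pi^*$ and put $\widehat C_{ij}:=C_{i,\pi^*(j)}-C_{i,\pi^*(i)}$. Passing from $C$ to $\widehat C$ only permutes the columns of $P_\varepsilon$, so it preserves $J_\varepsilon$. From now on, (1) refers to $\widehat C$.

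The diagonal of $\widehat C$ vanishes. By optimality, every directed cycle of length at least two has nonnegative cost, and this cost is positive if $\pi^*$ is unique. A potential $f\in\mathbb R^n$ gives *reduced costs* $\widehat C_{ij}-f_i+f_j$, which have the same cycle sums. A *cut* is a set $\emptyset\ne S\subsetneq[n]$. We call $f$ *cut-balanced* if, for each cut, the least reduced cost on $S\times S^c$ equals the least reduced cost on $S^c\times S$.

**Definition 2.1 (Hierarchical Karp Contraction [13, 4]).** Start with $f=0$ and the partition $\mathcal C_0$ of $[n]$ into singletons. While $\mathcal C_{\ell-1}$ has more than one block, perform step $\ell$:

1. For distinct blocks $U,V$, give the arc $U\to V$ the least current reduced cost on $U\times V$. Let $\mu_\ell$ be the minimum cycle mean of this digraph.
2. Add to $f$ a vector, constant on each block, that makes every arc cost at least $\mu_\ell$.
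3. Form $\mathcal C_\ell$ by merging each strongly connected component of the arcs that now cost exactly $\mu_\ell$.

The vector in item 2 exists. Subtracting $\mu_\ell$ from every arc leaves no negative cycle, and the shortest distances to a fixed block then serve. Any valid choice is allowed.

Each step merges a cycle of minimum mean, so the counts $c_\ell:=|\mathcal C_\ell|$ satisfy $n=c_0>\dots>c_K=1$. With Karp's algorithm [9] a step takes $O(n^3)$ operations, for $O(n^4)$ in all. Let $f^*$ be the final potential, normalized by $f_1^*=0$, and set
$$R_{ij}:=\widehat C_{ij}-f_i^*+f_j^*,\qquad \nu_r:=\mu_\ell\quad\text{for }c_\ell<r\le c_{\ell-1}.$$

The following facts are known [13, 4]. We prove them to keep the argument self-contained.

**Lemma 2.1 (Output of the Contraction).** *The levels satisfy $0\le\mu_1<\dots<\mu_K$, with $\mu_1>0$ if $\pi^*$ is unique. Moreover, for $1\le\ell\le K$:*

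(a) ***Separation:*** *$R_{ij}\ge\mu_\ell$ whenever $i,j$ lie in different blocks of $\mathcal C_{\ell-1}$. In particular, $R\ge0$.*

(b) ***Connection:*** *Each block of $\mathcal C_\ell$ is strongly connected by arcs $(i,j)$ with $R_{ij}\le\mu_\ell$.*

(c) ***Balance:*** *The potential $f^*$ is cut-balanced, and the common minima $\Phi^*(S)$ satisfy $\max_S\Phi^*(S)=\mu_K$.*

*Proof.* The claims about $\mu_1$ follow from the signs of the cycle costs. After step $\ell$, all arcs between blocks cost at least $\mu_\ell$, and every cycle of arcs costing exactly $\mu_\ell$ has been merged. Hence $\mu_{\ell+1}>\mu_\ell$. Note also that the reduced cost of $(i,j)$ never changes once $i$ and $j$ share a block.

*Part (a).* Such a pair is merged at some step $t\ge\ell$, and its cost is then at least $\mu_t\ge\mu_\ell$.

*Part (b).* A block of $\mathcal C_\ell$ consists of blocks of $\mathcal C_{\ell-1}$ strongly connected to one another by arcs of cost $\mu_\ell$. Use induction.

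*Part (c).* Let $\ell$ be least such that $S$ splits a block of $\mathcal C_\ell$. By (a), all arcs crossing the cut cost at least $\mu_\ell$. By (b), some arc in each direction costs at most $\mu_\ell$. So both minima equal $\mu_\ell$. Taking $S\in\mathcal C_{K-1}$ gives $\ell=K$. □

## 3 Entrywise Comparison for Cut-Balanced Kernels

The sign $\le$ between matrices is meant entrywise. We write $Q(S,T):=\sum_{i\in S,\,j\in T}Q_{ij}$.

**Theorem 3.1 (Entrywise Comparison).** *Let $A\in(0,1]^{n\times n}$ have unit diagonal and satisfy $\max_{S\times S^c}A=\max_{S^c\times S}A$ for every cut $S$. Suppose that $Q_{ij}=u_iA_{ij}v_j$ is doubly stochastic, with $u,v>0$. Then*
$$\frac{\max u}{\min u}\le n^{3(n-1)}\qquad\text{and}\qquad n^{-3n}A\le Q\le n^{3n}A.\tag{2}$$

*Proof.* Since the columns of $Q$ sum to one,
$$Q_{ij}=\frac{u_iA_{ij}}{\sum_k u_kA_{kj}}.\tag{3}$$
Let $s>t$ be consecutive distinct values among the $u_i$. Put $S:=\{i:u_i\ge s\}$, and let $\alpha\in(0,1]$ be the largest entry of $A$ across this cut, which is the same in both directions.

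*Flow into $S$.* For $i\notin S$ and $j\in S$, the numerator in (3) is at most $t\alpha$ and the denominator is at least $u_jA_{jj}\ge s$. Thus $Q(S^c,S)\le n^2\alpha t/s$.

*Flow out of $S$.* Choose a column $j\notin S$ with $A_{ij}=\alpha$ for some $i\in S$. The rows in $S$ contribute some amount $X\ge s\alpha$ to the denominator in (3). The other rows contribute at most $(n-1)s$. Thus
$$Q(S,S^c)\ge Q(S,\{j\})\ge\frac{X}{X+(n-1)s}\ge\frac{\alpha}{\alpha+n-1}\ge\frac\alpha n.$$

Both flows equal $|S|-Q(S,S)$, so
$$\frac{\alpha}{n}\;\le\;Q(S,S^c)\;=\;Q(S^c,S)\;\le\;n^2\alpha\,\frac ts.\tag{4}$$
Cancelling $\alpha$ gives $s/t\le n^3$. There are at most $n-1$ consecutive pairs, which proves the first bound in (2). The second follows because the denominator in (3) lies between $\min u$ and $n\max u$. □

## 4 The Karp–Arrhenius Spectrum at Every $\varepsilon$

For a nonnegative $n\times n$ matrix $W$, not necessarily symmetric, define the symmetric Laplacian $L(W)$ by
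$$x^TL(W)x=\tfrac12\sum_{i,j}W_{ij}(x_i-x_j)^2.$$
Let $\Gamma_r(W)$ be its $r$-th smallest eigenvalue. The form vanishes exactly on the vectors that are constant on each component of the undirected support graph of $W$. Hence $\Gamma_r(W)=0$ if and only if that graph has at least $r$ components.

We use Weyl's monotonicity theorem [7]: if symmetric matrices satisfy $X\preceq Y$ as quadratic forms, then each ordered eigenvalue of $X$ is at most the corresponding eigenvalue of $Y$. In particular, $W\le W'$ implies $\Gamma_r(W)\le\Gamma_r(W')$.

**Theorem 4.1 (Uniform Karp–Arrhenius Spectrum).** *For each $n\ge2$ there is a constant $\kappa_n$ such that, for uniform marginals, every $C\in\mathbb R^{n\times n}$ and every $\varepsilon>0$,*
$$\kappa_n^{-1}e^{-\nu_r/\varepsilon}\le\gamma_r(\varepsilon)\le\kappa_ne^{-\nu_r/\varepsilon}\qquad(2\le r\le n).\tag{5}$$
*Consequently $-\varepsilon\ln\gamma_r(\varepsilon)\to\nu_r$ as $\varepsilon\to0^+$, and*
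$$\lim_{\varepsilon\to0^+}-\varepsilon\ln\big(1-\rho_{\rm loc}(\varepsilon)\big)=\mu_K=\max_{\emptyset\ne S\subsetneq[n]}\Phi^*(S).\tag{6}$$

*Proof.* Put $A_{ij}:=e^{-R_{ij}/\varepsilon}$. By Lemma 2.1(a) and (c), $A$ satisfies the hypotheses of Theorem 3.1. By (1), $Q=nP_\varepsilon$ is a diagonal scaling of $A$. Hence $n^{-6n}AA^T\le J_\varepsilon\le n^{6n}AA^T$. Since $J_\varepsilon$ is symmetric and stochastic, $I-J_\varepsilon=L(J_\varepsilon)$, and so
$$n^{-6n}\,\Gamma_r(AA^T)\le\gamma_r(\varepsilon)\le n^{6n}\,\Gamma_r(AA^T).\tag{7}$$

Choose $\ell$ with $c_\ell<r\le c_{\ell-1}$, and put $\theta:=e^{-\mu_\ell/\varepsilon}=e^{-\nu_r/\varepsilon}$. Define two zero-one matrices.

- Let $G_{ij}=1$ when $R_{ij}\le\mu_\ell$. By Lemma 2.1(b), its graph has at most $c_\ell<r$ components, so $\Gamma_r(G)>0$.
- Let $H_{ij}=1$ when $i,j$ share a block of $\mathcal C_{\ell-1}$. Its graph has $c_{\ell-1}\ge r$ components, so $\Gamma_r(H)=0$.

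We claim that
$$\theta G\;\le\;AA^T\;\le\;nH+n\theta\,\mathbf 1\mathbf 1^T.\tag{8}$$
Indeed, the term $k=j$ of $(AA^T)_{ij}=\sum_kA_{ik}A_{jk}$ equals $A_{ij}\ge\theta G_{ij}$. Every term is at most $1$. If $H_{ij}=0$, then each $k$ lies outside the block of $i$ or outside the block of $j$, so every term is at most $\theta$ by Lemma 2.1(a).

Now apply monotonicity to (8), using $L(\mathbf 1\mathbf 1^T)=nI-\mathbf 1\mathbf 1^T\preceq nI$:
$$\theta\,\Gamma_r(G)\;\le\;\Gamma_r(AA^T)\;\le\;n\Gamma_r(H)+n^2\theta\;=\;n^2\theta.$$
There are finitely many zero-one matrices of order $n$, so the positive number $\Gamma_r(G)$ is bounded below by a positive constant depending only on $n$. With (7), this proves (5). Taking logarithms gives the limits, and (6) follows from $\nu_2=\mu_K$ and Lemma 2.1(c). □

## 5 Canonical Dual Selection as a Consequence

In [4], dual selection is a prerequisite for the spectral theorem. Here it is a second application of Theorem 3.1. We claim no novelty for dual convergence or for its linear rate; see [1] and [12, Section 4.3].

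**Theorem 5.1 (Uniqueness and Dual Selection).** *For every $C\in\mathbb R^{n\times n}$, the only cut-balanced potential for $\widehat C$ with first coordinate zero is $f^*$. For uniform marginals, the Sinkhorn potentials of $\widehat C$ normalized by $f_{\varepsilon,1}=0$ satisfy*
$$\|f_\varepsilon-f^*\|_\infty\le3n\varepsilon\ln n,\qquad\|g_\varepsilon+f^*\|_\infty\le3n\varepsilon\ln n\qquad(\varepsilon>0).\tag{9}$$

*Proof.* Let $f$ be any cut-balanced potential with $f_1=0$, and let $m$ be its least off-diagonal reduced cost. By balance at singleton cuts, each vertex entered by an arc of cost $m$ is also left by one. These arcs therefore contain a cycle, so $m\ge0$. Theorem 3.1 now applies with
$$A_{ij}=e^{-(\widehat C_{ij}-f_i+f_j)/\varepsilon},\qquad u_i=e^{(f_{\varepsilon,i}-f_i)/\varepsilon},\qquad v_j=n\,e^{(g_{\varepsilon,j}+f_j)/\varepsilon}.$$
Put $M:=n^{3(n-1)}$. Since $u_1=1$, we have $u_i\in[1/M,M]$ and $1/v_j=\sum_ku_kA_{kj}\in[1/M,nM]$. Taking logarithms gives (9) with $f$ in place of $f^*$. In particular $f=\lim_{\varepsilon\to0^+}f_\varepsilon$. The same argument applies to $f^*$, so $f=f^*$. □

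## 6 Two Benchmarks

These examples illustrate Theorem 4.1. The proofs above use no numerical computation and have not been machine-checked.

**Two points.** Let $n=2$ and $\Delta:=\widehat C_{12}+\widehat C_{21}\ge0$, so that $\nu_2=\Delta/2$. With $\theta=e^{-\nu_2/\varepsilon}$,
$$Q=\frac1{1+\theta}\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad\gamma_2(\varepsilon)=\frac{4\theta}{(1+\theta)^2}\in[\theta,4\theta].$$
Thus (5) holds with $\kappa_2=4$, including in the tied case $\Delta=0$.

**Three levels.** For the $5\times5$ benchmark of [4, Section 6], $f^*=(0,\tfrac12,1,\tfrac12,1)$ and
$$R_{12}=R_{21}=R_{34}=R_{43}=\tfrac32,\qquad R_{23}=R_{41}=\tfrac52,\qquad R_{15}=R_{51}=4.$$
All other off-diagonal reduced costs are at least $11$. For $r=3$, the graph $H$ has components $\{1,2\},\{3,4\},\{5\}$, while $G$ has components $\{1,2,3,4\},\{5\}$. So (7) and (8) give $\gamma_3(\varepsilon)=\Theta(e^{-5/(2\varepsilon)})$.

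More generally, (5) bounds the error in each exponent by $\varepsilon\ln\kappa_n$. This is consistent with [4, Table 1], where the largest reported error is about $1.39\,\varepsilon$ in every row.

## References

[1] R. Cominetti and J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Mathematical Programming*, 67:169–187, 1994.

[2] D. Dadush and A. Ramachandran. Strongly polynomial frame scaling to high precision. arXiv:2402.04799, 2024.

[3] P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, 3(3):696–730, 1993.

[4] L. Eriksson. Exact hierarchical Karp–Arrhenius spectrum, cut-balanced dual selection, and the degeneracy–acceleration dichotomy for entropic optimal transport. AIRR.SCIENCE, ARR-2026-15YWB6H0GB91CR4Z v1, 2026.

[5] K. He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.

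[6] J. Hook, J. Pestana, F. Tisseur, and J. Hogg. Max-balanced Hungarian scalings. *SIAM Journal on Matrix Analysis and Applications*, 40(1):320–346, 2019.

[7] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition, Section 4.3. Cambridge University Press, 2013.

[8] B. Kalantari and L. Khachiyan. On the complexity of nonnegative-matrix scaling. *Linear Algebra and its Applications*, 240:87–103, 1996.

[9] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23(3):309–311, 1978.

[10] P. A. Knight. The Sinkhorn–Knopp algorithm: convergence and applications. *SIAM Journal on Matrix Analysis and Applications*, 30(1):261–275, 2008.

[11] G. Peyré and M. Cuturi. Computational optimal transport. *Foundations and Trends in Machine Learning*, 11(5–6):355–607, 2019.

[12] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. arXiv:1610.06519, 2016.

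[13] H. Schneider and M. H. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research*, 16(1):208–222, 1991.

[14] A. D. Wentzell. On the asymptotics of eigenvalues of matrices with elements of order $\exp\{-V_{ij}/(2\varepsilon^2)\}$. *Soviet Mathematics Doklady*, 13:65–68, 1972.
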